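\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A Sharp Threshold for Sparse Asynchronous Reformulations of a Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asynchronous solvers for $x=Gx+z$, including the single-component algorithm of Ozdaglar, Shah and Yu, converge under every fair schedule when $\rho(|G|)<1$. We ask whether a sparse positive definite system $Ax=b$ can be brought into this form with $G=I-MA$ and $z=Mb$ for a sparse matrix $M$. For symmetric $n\times n$ matrices with at most $d\ge3$ off-diagonal nonzeros per row and condition number at most $\kappa$, the answer changes at
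\[
\kappa_d=\frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}}.
\]
For fixed $\kappa<\kappa_d$, a bounded number of nonzeros per row of $M$ always suffices. For fixed $\kappa>\kappa_d$, there are matrices for which every valid $M$ has $\Omega(n^2)$ nonzeros. For nonsymmetric systems $A=I-G_0$ with $d$ nonzeros per row of $G_0$, the same jump occurs at $\|G_0\|_2=1/\sqrt d$ whenever $d\ge2$ is the order of a Hadamard matrix. We extend both thresholds to stationary methods with auxiliary variables and nonlinear updates, in a model where any read may be stale and the initial history is adversarial. Above the threshold, our matrices force such a method to have an update whose data at equilibrium depend on $\Omega(n)$ coordinates of the solution. In this model we characterize exactly which matrices can be solved with a given amount of locality, and show that nonlinear updates do not enlarge this class. Finally, for symmetric systems on bounded-degree graphs that exclude a fixed minor, a sparse $M$ exists at every fixed condition number.
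\end{abstract}

\section{Introduction}

Suppose that you must solve a large sparse linear system on rented machines, any of which may stall halfway through a task and resume much later. You would like the answer to be right whatever the machines do. Ozdaglar, Shah and Yu \cite{OSY} give an algorithm with this guarantee for one component of the solution to $x=Gx+z$. It requires the entrywise absolute value $|G|$ to have spectral radius less than one.

Their starting point is a positive definite system $Ax=b$. Richardson's method converts it to the form $x=Gx+z$ without losing sparsity, but it only ensures $\rho(G)<1$, which is weaker than $\rho(|G|)<1$. Many other conversions are available, and the best choice is left open in \cite{OSY}. One might hope that a better choice extends the asynchronous guarantee to all sparse, well-conditioned positive definite systems. We determine the condition number up to which this is possible. Beyond it, the conversion can require a constant fraction of the $n^2$ entries needed to write down $A^{-1}$.

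\subsection{Problem Statement and Notation}

Let $A\in\R^{n\times n}$ be invertible. If $G$ is chosen from $A$, and $x=Gx+z$ is to hold at the solution of $Ax=b$, then necessarily
\[
G=I-MA,\qquad z=Mb,
\]
where $M=(I-G)A^{-1}$. We ask how sparse $M$ can be subject to $\rho(|I-MA|)<1$. The positions and values of its nonzeros are unrestricted, and we do not charge for finding them.

A square matrix $B$ is an \emph{H-matrix} if there is a positive vector $w$ with
\begin{equation}\label{eq:H}
|B_{uu}|w_u>\sum_{v\ne u}|B_{uv}|w_v\qquad\text{for all }u.
\end{equation}
If $\rho(|G|)<1$, then $I-G$ is an H-matrix, as one sees by taking $w=(I-|G|)^{-1}\mathbf 1$. Our lower bounds hold under the weaker requirement that $MA$ be an H-matrix.

We write $e_u$ for a standard basis vector, $x_W$ for the restriction of $x$ to $W\subseteq[n]$, and $\|\cdot\|_p$ for vector norms and the induced matrix norms. The graph of a symmetric matrix has an edge for each pair of nonzero off-diagonal entries.

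\subsection{Contributions and Summary of Results}

\noindent{\bf The threshold.}
Consider symmetric positive definite matrices with at most $d\ge3$ off-diagonal nonzeros per row and condition number at most $\kappa$, where $d$ and $\kappa$ are fixed. Put
\[
\kappa_d=\frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}}=\left(\frac{\sqrt{d-1}+1}{\sqrt{d-1}-1}\right)^2 .
\]
For example, $\kappa_3\approx33.97$, $\kappa_4\approx13.93$ and $\kappa_5=9$. The worst-case number of nonzeros needed in $M$ is
\[
\Theta(n)\quad\text{if }\kappa<\kappa_d,\qquad\qquad \Theta(n^2)\quad\text{if }\kappa>\kappa_d .
\]
The first half (Theorem~\ref{thm:upper}) is a short application of Chebyshev polynomials. The second half (Theorem~\ref{thm:sym}) is our main result. In the hard examples, the Jacobi matrix can have $\rho(|G|)$ equal to a constant arbitrarily close to one.

\medskip\noindent{\bf Nonsymmetric systems.}
Let $A=I-G_0$, where $G_0$ has at most $d$ nonzeros per row. If $\|G_0\|_2<1/\sqrt d$, then $\|G_0\|_\infty<1$ by Cauchy--Schwarz, and $M=I$ works. When $d\ge2$ is the order of a Hadamard matrix, every larger bound on $\|G_0\|_2$ admits examples that need $\Omega(n^2)$ nonzeros (Theorem~\ref{thm:nonsym}).

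\medskip\noindent{\bf General stationary methods.}
We then allow auxiliary variables and arbitrary update rules. We measure such a method by its \emph{width}, the number of coordinates of $x$ that determine the data of one update at equilibrium. When all reads may be stale and the initial history is adversarial, the worst-case width jumps from $O(1)$ to $\Omega(n)$ at the same thresholds. For every invertible matrix and every width, Theorem~\ref{thm:char} gives a necessary and sufficient condition for such a method to exist.

\medskip\noindent{\bf The role of the graph.}
The running times in \cite{OSY} are governed by the growth of neighborhoods. Fast growth alone does not produce our obstruction. Bounded-degree planar graphs can grow exponentially, yet symmetric positive definite systems on them have sparse reformulations at every fixed condition number (Theorem~\ref{thm:minor}).

\subsection{Related Work}

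\noindent{\bf Asynchronous iterations.}
Chazan and Miranker \cite{CM} showed that $\rho(|G|)<1$ characterizes convergence of a given linear iteration under all admissible schedules; see also \cite{BT,FS}. For general symmetric positive definite systems, convergence is known under additional assumptions, such as bounded delays and random coordinate choices \cite{ADG,CarsonMa}. These results analyze particular iterations. We are not aware of an earlier quadratic lower bound over all reformulations, or of an earlier determination of the threshold.

\medskip\noindent{\bf Walk-summability.}
For Gaussian graphical models, the condition $\rho(|G|)<1$ on the Jacobi matrix is called walk-summability \cite{MJW}. Ruozzi and Tatikonda \cite{RT} showed that it is equivalent to positive definiteness of all graph covers, and used covers to explain failures of message passing. A cover preserves local neighborhoods. Our matrix $M$ may depend on all of $A$ and may combine distant equations, so we need a different obstruction.

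\medskip\noindent{\bf Local algorithms.}
Sublinear-time solvers are known for well-conditioned diagonally dominant systems \cite{AKP,KWY}. The closest earlier lower bound is due to Andoni, Krauthgamer and Pogrow \cite{AKP}. They give positive definite matrices of constant sparsity $d$ and condition number at most $3$ for which estimating one coordinate to within $\|x\|_\infty/5$ takes $n^{\Omega(1/d^2)}$ probes of $b$. Their matrices are shifted signed adjacency matrices of high-girth graphs, and our symmetric examples have the same form. Their argument works inside one tree-like neighborhood. Ours must handle sets of linear size, the arbitrary weights in \eqref{eq:H}, and iterations that eventually read all of $b$.

\medskip\noindent{\bf Relationship to our technique.}
Our obstruction is a bounded, real-valued analogue of the locally consistent families used in constraint satisfaction and proof complexity \cite{FV,AD}. The closure operation in Section~\ref{sec:closed} is a standard device in that area. Decomposing locally sparse graphs into pendant vertices and long paths is an idea from work on integrality gaps \cite{ABLT,CMM}. The spectral bound on our symmetric examples comes from Marcus, Spielman and Srivastava \cite{MSS}.

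\section{Asynchronous Computation Model}

\subsection{Residual Updates}

The algorithm of \cite{OSY} keeps a residual $r$, initially $e_i$, and an estimate of $x_i$, initially zero. A task at coordinate $u$ reads $a=r_u$ and replaces it by $G_{uu}a$ in one atomic step. The task must then add $az_u$ to the estimate, and add $G_{uv}a$ to $r_v$ for each $v\ne u$. These additions may be interleaved with any number of other tasks. Call a schedule \emph{fair} if every coordinate receives infinitely many tasks and every addition is eventually executed.

The estimate converges to $x_i$ under every fair schedule when $\rho(|G|)<1$ \cite{OSY}. A converse is indicated there by rearranging the Neumann series. We prove the following form of it in Section~\ref{sec:pfpush}.

\begin{lemma}\label{lem:push}
Suppose that $\rho(|G|)\ge1$ and that $|G_{uu}|<1$ for all $u$. There are coordinates $i$ and $v$ such that, whenever $z_v\ne0$, the estimate of $x_i$ fails to converge under some fair schedule.
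\end{lemma}

\subsection{General Schemes}\label{sec:schemes}

A \emph{scheme} for $A$ has finitely many \emph{cells}, each taking values in an arbitrary set. Cell $j$ has a \emph{rest value} $E_j(x)$ for every $x\in\R^n$. It also has an update rule $F_j$, which is an arbitrary function of a fixed list of input cells and a fixed list of entries of $b$. We impose two requirements.
\begin{enumerate}
\item If $b=Ax$ and every input cell shows its rest value for $x$, then $F_j$ returns $E_j(x)$.
\item For every $i\in[n]$, there is a real-valued \emph{output cell} whose rest value is $x_i$.
\end{enumerate}
The scheme has \emph{width at most $k$} if, for each $j$, there is a set $W_j$ of at most $k$ coordinates such that $x_{W_j}$ determines $E_j(x)$, the rest values of the inputs of $j$, and the entries of $b=Ax$ that $F_j$ reads. It is \emph{linear} if the cells are real, the maps $E_j$ are linear, and the updates have the form $y\leftarrow\widehat Gy+\widehat Mb$.

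For example, suppose that $A$ has at most $d+1$ nonzeros per row and $M$ has at most $s$. Then $x\leftarrow Gx+Mb$ is a linear scheme of width at most $1+(d+1)s$. Methods that add momentum terms or use overlapping blocks of bounded size also have bounded width. A residual or correction variable has rest value zero, so reading it adds nothing to the width.

A \emph{run} with right-hand side $b=Ax$ proceeds in rounds. In each round, every cell writes a finite nonempty set of values. In round $0$, each value written by cell $j$ equals $E_j(x')$ for some $x'$ with $\|x'-x\|_\infty\le1$, and $x'$ may vary from value to value. These values can be thought of as messages left over from nearby right-hand sides. In round $t\ge1$, each value is obtained by applying $F_j$ to $b$ and, for each input cell, to one value which that cell wrote in round $t-1$.

Let $\mathrm{err}(t)$ be the supremum of the errors of the output values in round $t$, over all $b$ and all runs. The scheme \emph{makes progress} if $\mathrm{err}(t)<1$ for some $t$. This asks only that the initial error bound eventually improve.

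The model lets a cell read a stale value of itself. It excludes methods that carry a growing iteration counter, since these have no rest value. Our bounds on the sparsity of $M$ are statements about matrices and do not depend on these conventions.

\section{Lower Bound Intuition}

Take $A=\lambda I-S$, where $S$ is the adjacency matrix of a $d$-regular graph with signs on its edges. For suitable signs, $A$ is positive definite as soon as $\lambda>2\sqrt{d-1}$. Now try to solve $Af=0$ by working outward from one vertex. While the graph looks like a tree, each equation has $d-1$ new unknowns. Giving them equal shares leads, up to signs, to
\begin{equation}\label{eq:rec}
(d-1)a_{j+1}=\lambda a_j-a_{j-1},
\end{equation}
where $a_j$ is the value at distance $j$. If $\lambda<d$, these values decay. So for $2\sqrt{d-1}<\lambda<d$, the matrix is well conditioned but appears locally to have bounded null vectors. The endpoint $\lambda=d$ corresponds to $\kappa_d$.

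When $b=0$, an update that is shown such a vector must accept it, because it is the true solution for another right-hand side that agrees with $b$ on the entries being read. No single vector can deceive all updates in this way. With stale reads, however, different updates can be shown different vectors. The following definition records what is needed to keep this going.

\begin{definition}
A \emph{pseudo-kernel of width $k$} for $A$ is a family of nonempty sets $\cP(W)\subseteq[-1,1]^W$, indexed by the sets $W\subseteq[n]$ with $|W|\le k$, with two properties.
\begin{itemize}
\item[(K1)] If row $u$ of $A$ is supported in $W$, then $\sum_{v\in W}A_{uv}g_v=0$ for all $g\in\cP(W)$.
\item[(K2)] If $W\subseteq W'$ and $|W'|\le k$, then $\cP(W)=\{g_W:g\in\cP(W')\}$.
\end{itemize}
It is \emph{nontrivial} if one of its vectors is nonzero.
\end{definition}

Pseudo-kernels turn out to be the only obstruction.

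\begin{theorem}\label{thm:char}
For an invertible matrix $A$ and an integer $k\ge1$, the following are equivalent.
\begin{itemize}
\item[(a)] Some scheme of width at most $k$ makes progress.
\item[(b)] Some linear scheme of width at most $k$ has $\rho(|\widehat G|)<1$.
\item[(c)] $A$ has no nontrivial pseudo-kernel of width $k$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:pfchar}. It gives no bound on the number of cells in (b).

\section{Upper Bound Analysis}

Let $A$ be symmetric positive definite, scaled so that its spectrum lies in $[1,\kappa]$ with $\kappa>1$. Let $T_t$ be the Chebyshev polynomial of degree $t$, and put
\[
H=\frac{(\kappa+1)I-2A}{\kappa-1},\qquad
G_t=\frac{T_t(H)}{T_t\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad
\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
This is the usual Chebyshev preconditioner \cite{Saad}. We have $G_t=I-M_tA$, where $M_t$ is a polynomial of degree $t-1$ in $A$. Also $\|H\|_2\le1$ and $T_t(\frac{\kappa+1}{\kappa-1})\ge\theta^{-t}/2$, so $\|G_t\|_2\le2\theta^t$.

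\begin{theorem}\label{thm:upper}
Let $d\ge3$ and $1<\kappa<\kappa_d$. There is a constant $s=s(d,\kappa)$ with the following property. If $A$ is symmetric positive definite, with at most $d$ off-diagonal nonzeros per row and condition number at most $\kappa$, then some $M$ with at most $s$ nonzeros per row satisfies $\|I-MA\|_\infty\le1/2$. In particular $\rho(|I-MA|)\le1/2$. The corresponding scheme has width at most $s$.
\end{theorem}

\begin{proof}
A ball of radius $t$ in the graph of $A$ has at most $1+d\sum_{j<t}(d-1)^j\le3(d-1)^t$ vertices. Each row of $G_t$ is supported in such a ball, so Cauchy--Schwarz gives
\[
\|G_t\|_\infty\le2\sqrt3\,\big(\theta\sqrt{d-1}\big)^t .
\]
The condition $\kappa<\kappa_d$ is equivalent to $\theta\sqrt{d-1}<1$. Choose $t$ with $(\theta\sqrt{d-1})^t\le1/7$, and take $M=M_t$ and $s=3(d-1)^t$. The ball of radius $t$ about $u$ contains the support of row $u$ of $M_t$ and the supports of all rows of $A$ that it combines, so it serves as $W_u$.
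\end{proof}

On graphs that exclude a minor, the loss from taking absolute values is only polynomial in $t$.

\begin{theorem}\label{thm:minor}
Fix $p\ge4$. If $A$ is symmetric with spectrum in $[1,\kappa]$ and its graph has no $K_p$ minor, then $\rho(|G_t|)\le1/2$ for some $t=O_p(\sqrt\kappa\ln(2\kappa))$. If the graph also has maximum degree at most $d$, where $d\ge3$, then $M_t$ has at most $3(d-1)^t$ nonzeros per row.
\end{theorem}

\begin{proof}
Number the vertices $1,\dots,n$. Let $C_j$ be the set of vertices joined to $j$ by a path of length at most $t$ inside $\{j,\dots,n\}$. By the bound on weak colouring numbers in \cite{HOQRS}, the numbering can be chosen so that each vertex lies in at most $\omega=O_p(t^{p-1})$ of these sets.

Let $H_j$ be $H$ with its first $j-1$ rows and columns set to zero, and let $D_j=T_t(H_j)-T_t(H_{j+1})$. Then $T_t(H)=T_t(0)I+\sum_jD_j$ and $\|D_j\|_2\le2$. Expanding in walks shows that $D_j$ is supported in $C_j\times C_j$. The matrix $H_j-H_{j+1}$ has rank at most two, and
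\[
H_j^q-H_{j+1}^q=\sum_{a<q}H_j^a(H_j-H_{j+1})H_{j+1}^{q-1-a}.
\]
Hence the range of $D_j$ lies in the sum of the ranges of $H_j^a(H_j-H_{j+1})$ for $a<t$. So $D_j$ has rank at most $2t$ and Frobenius norm at most $2\sqrt{2t}$. For unit vectors $f$ and $g$, it follows that
\[
\sum_j|f|^T|D_j||g|\le2\sqrt{2t}\sum_j\|f_{C_j}\|_2\|g_{C_j}\|_2\le2\sqrt{2t}\,\omega .
\]
Therefore $\rho(|G_t|)\le2\theta^t(1+2\sqrt{2t}\,\omega)$. Since $\theta\le e^{-2/\sqrt\kappa}$, the first claim follows. The second is the bound on balls used above.
\end{proof}

\section{Lower Bound Analysis}

\begin{theorem}\label{thm:sym}
Let $d\ge3$ and $\kappa>\kappa_d$. There is $c>0$ such that, for all sufficiently large even $n$, there is a symmetric positive definite $A\in\R^{n\times n}$ with $d$ off-diagonal nonzeros per row and condition number at most $\kappa$ for which the following hold.
\begin{itemize}
\item[(a)] If $MA$ is an H-matrix, and in particular if $\rho(|I-MA|)<1$, then at least $cn$ rows of $M$ each have at least $cn$ nonzeros.
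\item[(b)] No scheme of width at most $cn$ makes progress.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:nonsym}
Let $d\ge2$ be the order of a Hadamard matrix, and let $1/\sqrt d<\gamma<1$. There is $c>0$ such that, for all sufficiently large multiples $n$ of $2d$, there is $G_0\in\R^{n\times n}$ with $d$ nonzeros in each row and column and $\|G_0\|_2=\gamma$ for which $A=I-G_0$ satisfies (a) and (b) of Theorem~\ref{thm:sym}.
\end{theorem}

For the algorithm of \cite{OSY}, this has the following consequence.

\begin{corollary}
Let $A$ and $c$ be as in either theorem. Let $M$ be invertible with fewer than $c^2n^2$ nonzeros, and suppose that the diagonal entries of $G=I-MA$ have modulus less than one. Then there is a coordinate $i$ such that, for all $b$ outside a hyperplane, the estimate of $x_i$ computed from $(G,Mb)$ fails to converge under some fair schedule.
\end{corollary}

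\begin{proof}
Part (a) gives $\rho(|G|)\ge1$. Apply Lemma~\ref{lem:push}, noting that $(Mb)_v=0$ defines a hyperplane.
\end{proof}

Part (b) provides a bad run of every finite length. At a slightly larger condition number, one infinite run works, even against discontinuous update rules.

\begin{theorem}\label{thm:finite}
Let $d\ge7$. There is $c>0$ such that, for all sufficiently large even $n$, there is a symmetric positive definite $A\in\R^{n\times n}$ with $d$ off-diagonal nonzeros per row and condition number at most
\[
\frac{d-2+2\sqrt{d-1}}{d-2-2\sqrt{d-1}}=\kappa_d+O(d^{-3/2})
\]
for which the following holds. Every scheme of width at most $cn$ has an infinite run with $b=0$ in which every output cell writes both $0$ and $1$ in every round.
\end{theorem}

All three theorems follow from one construction.

\begin{lemma}\label{lem:main}
Fix the parameters in one of the following cases.
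\begin{itemize}
\item[(S)] $d\ge3$ and $2\sqrt{d-1}<\lambda<d$. Here $n$ is even and $A=\lambda I-S$, where $S$ is a signed adjacency matrix of a $d$-regular graph with $\|S\|_2\le2\sqrt{d-1}$.
\item[(F)] As in (S), with $d\ge7$ and $\lambda=d-2$.
\item[(N)] $d\ge2$ is the order of a Hadamard matrix and $1/\sqrt d<\gamma<1$. Here $2d$ divides $n$ and $A=I-\gamma U$, where $U$ is orthogonal with $d$ nonzeros in each row and column.
\end{itemize}
There is $\delta>0$ such that, for all sufficiently large admissible $n$, some $A$ of the stated form has a pseudo-kernel $\cP$ of width $k=\lfloor\delta n\rfloor$ with $0\in\cP(W)$ for all $W$. Moreover:
\begin{itemize}
\item[(i)] In cases (S) and (N), for every $T\subseteq[n]$ with $|T|\le k/3$, there are $u\notin T$ and $g\in\cP(T\cup\{u\})$ with $g_T=0$ and $g_u\ne0$.
\item[(ii)] In case (F), all vectors of $\cP$ have entries in $\{-1,0,1\}$, and $1\in\cP(\{i\})$ for every $i$.
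\end{itemize}
\end{lemma}

Property (i) says that the obstruction survives when a small linear number of coordinates are known exactly. It is the reason that many rows of $M$ must be dense. We deduce the theorems in Section~\ref{sec:pflower} and prove the lemma in Section~\ref{sec:pfmain}.

\section{Future Directions}

We have not settled the endpoint $\kappa=\kappa_d$, or the nonsymmetric threshold when there is no Hadamard matrix of order $d$. It is also open whether $PAQ$ can always be made an H-matrix with $P$ and $Q$ both sparse. Our bound on width does not decide this, because the new unknowns $Q^{-1}x$ may depend on all of $x$. Finally, our results on nonlinear rules use the full adversary of Section~\ref{sec:schemes}. It would be useful to know what such rules can achieve when each cell always sees its own latest value.

\section{Proof of Theorem \ref{thm:char}}\label{sec:pfchar}

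Throughout, a vector indexed by $W$ is identified with its extension by zeros to $\R^n$. For a cell $j$, let $V_j$ be the set of coordinates on which $E_j$ depends. Then $V_j\subseteq W_j$, and $V_{j'}\subseteq W_j$ for every input $j'$ of $j$.

\begin{lemma}\label{lem:sustain}
Take a pseudo-kernel $\cP$ of width $k$ and a scheme of width at most $k$. Put $Y_j=\{E_j(g):g\in\cP(V_j)\}$. When $b=0$, every value in $Y_j$ is allowed in round $0$, and is returned by $F_j$ on some input values taken from the sets $Y_{j'}$.
\end{lemma}

\begin{proof}
The first claim holds because $\|g\|_\infty\le1$. For the second, use (K2) to extend $g\in\cP(V_j)$ to $x'\in\cP(W_j)$. If $F_j$ reads $b_u$, then row $u$ of $A$ is supported in $W_j$, so $(Ax')_u=0=b_u$ by (K1). Thus, on inputs $E_{j'}(x')$, the rule returns $E_j(x')=E_j(g)$. Each $E_{j'}(x')$ lies in $Y_{j'}$ by (K2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
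\emph{(a) implies (c).} Suppose that there is a nontrivial pseudo-kernel. Rescale it so that the supremum of the moduli of its entries is one. Given $\epsilon>0$, there are then $i$ and $g\in\cP(\{i\})$ with $|g_i|>1-\epsilon$. Let $b=0$, fix $t$, and require output cell $i$ to write $g_i$ in round $t$. By Lemma~\ref{lem:sustain}, this is possible if finitely many values from the sets $Y_j$ are written in round $t-1$. Continue backward to round $0$, and let every cell also write $E_j(0)$ in every round. The result is a run. Hence $\mathrm{err}(t)\ge1$ for all $t$.

\emph{(b) implies (a).} In a linear scheme, the errors of the cells in round $0$ are bounded by a fixed vector $\xi$. In round $t$ they are bounded by $|\widehat G|^t\xi$, which tends to zero.

\emph{(c) implies (b).} A \emph{derivation} of $a\in\R^n$ is a finite rooted tree labelled by vectors, with $a$ at the root. Each node is either a terminal or a step. A terminal has no children, has a label $\alpha e_v$ with $\alpha\ne0$, and costs $|\alpha|$. A step with label $a'$ has $p\ge0$ children, with labels $a^1,\dots,a^p$, and comes with an identity
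\begin{equation}\label{eq:step}
a'=a^1+\dots+a^p+A^Tm .
\end{equation}
We require one set of at most $k$ coordinates to contain the supports of $a',a^1,\dots,a^p$ and of every row $u$ of $A$ with $m_u\ne0$. For $a$ with at most $k$ nonzeros, let $\nu(a)$ be the infimum, over its derivations, of the total cost of the terminals.

Then $\nu(a)\le\|a\|_1$. Derivations can be scaled, and two derivations can be joined under a new root if their root labels together occupy at most $k$ coordinates. So $\nu$ is a seminorm on $\R^W$ whenever $|W|\le k$, and it vanishes on each row of $A$ supported in $W$. Define
\[
\cP(W)=\{g\in\R^W: a^Tg\le\nu(a)\text{ for all }a\in\R^W\}.
\]
These sets contain zero, lie in $[-1,1]^W$ and satisfy (K1). They satisfy (K2) by the Hahn--Banach theorem. Since $\cP(\{u\})=[-\nu(e_u),\nu(e_u)]$, assumption (c) forces $\nu(e_u)=0$ for every $u$.

For each $u$, choose a derivation of $e_u$ of cost at most $1/2$. Its root must be a step. Create one cell for each step of these derivations, with rest value $(a')^Tx$ if the label is $a'$. The roots are the output cells. A cell is updated to $m^Tb$ plus the sum of its children, where a terminal $\alpha e_v$ is read as $\alpha$ times output cell $v$. By \eqref{eq:step}, this is a linear scheme of width at most $k$.

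Let $w_j$ be the cost of the subtree at cell $j$, plus $\epsilon$ times the number of steps in that subtree. For small $\epsilon>0$, every root has $w_j\le1$. Then $(|\widehat G|w)_j\le w_j-\epsilon$ for all $j$. As $w$ is positive, $\rho(|\widehat G|)<1$.
\end{proof}

\section{Proof of Theorems \ref{thm:sym}, \ref{thm:nonsym} and \ref{thm:finite}}\label{sec:pflower}

\begin{proof}[Proof of Theorems \ref{thm:sym} and \ref{thm:nonsym}]
In case (S) of Lemma~\ref{lem:main}, the matrix $A$ is positive definite with condition number at most $(\lambda+2\sqrt{d-1})/(\lambda-2\sqrt{d-1})$. This tends to $\kappa_d$ as $\lambda\uparrow d$, so for Theorem~\ref{thm:sym} we fix $\lambda<d$ for which it is at most $\kappa$. For Theorem~\ref{thm:nonsym} we use case (N), with $G_0=\gamma U$. In both cases the rows of $A$ have at most $d+1$ nonzeros. We may assume that $k\ge6$.

Property (i) with $T=\emptyset$ shows that $\cP$ is nontrivial. By Theorem~\ref{thm:char}, no scheme of width at most $k$ makes progress.

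Now let $B=MA$ be an H-matrix, with weights $w$ as in \eqref{eq:H}. Let $T$ be the set of rows of $M$ that have more than $k/(2d+2)$ nonzeros, and suppose that $|T|\le k/3$. Define
\[
\phi_u=\sup\{|g_u|: g\in\cP(T\cup\{u\}),\ g_T=0\}\in[0,1].
\]
The vector $\phi$ vanishes on $T$, and it is nonzero by (i).

Fix $u\notin T$. Let $W$ consist of $T$, $u$, and the supports of the rows $v$ of $A$ with $M_{uv}\ne0$. Then $|W|\le k/3+1+k/2\le k$. By (K2), any $g\in\cP(T\cup\{u\})$ with $g_T=0$ extends to some $g'\in\cP(W)$. Row $u$ of $B$ is a combination of rows of $A$ supported in $W$, so (K1) gives $\sum_{v\in W}B_{uv}g'_v=0$. Restricting $g'$ to $T\cup\{v\}$ shows that $|g'_v|\le\phi_v$ for each $v\in W$. Taking the supremum over $g$, we obtain
\begin{equation}\label{eq:sub}
|B_{uu}|\phi_u\le\sum_{v\ne u}|B_{uv}|\phi_v .
\end{equation}

Choose $u$ to maximize $\phi_u/w_u$, and call the maximum $\tau$. Then $\tau>0$, so $u\notin T$. Now \eqref{eq:sub} gives $\tau|B_{uu}|w_u\le\tau\sum_{v\ne u}|B_{uv}|w_v$, which contradicts \eqref{eq:H}. Hence more than $k/3$ rows of $M$ have more than $k/(2d+2)$ nonzeros. Both (a) and (b) follow with $c=\delta/(4d+4)$.
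\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Use case (F), noting that $d-2>2\sqrt{d-1}$ for $d\ge7$, and take $c=\delta/2$. By (ii), the sets $Y_j$ of Lemma~\ref{lem:sustain} are finite. That lemma shows that we get a run by letting each cell $j$ write all of $Y_j$ in every round. For output cell $i$, this set is $\cP(\{i\})$, which contains $0$ and $1$.
\end{proof}

\section{Proof of Lemma \ref{lem:main}}\label{sec:pfmain}

We first define the matrices and establish their local properties. We then use the sparsity of small subgraphs to satisfy any small linear number of equations at once.

\subsection{The Matrices}

The \emph{base graph} is a simple $\Delta$-regular bipartite graph on $N$ nodes, to be chosen in Section~\ref{sec:closed}. Each equation of $Af=0$ will belong to one node. We write $C_v$ for the set of coordinates that occur in the equations of node $v$, and put $C(Z)=\bigcup_{v\in Z}C_v$. Each edge $uv$ will have an \emph{interface}, which is a subset of $C_u\cap C_v$.

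In cases (S) and (F), take $\Delta=d$, and let the coordinates be the nodes. Marcus, Spielman and Srivastava \cite{MSS} proved that every $d$-regular graph has a signed adjacency matrix $S$ whose eigenvalues are at most $2\sqrt{d-1}$. For a bipartite graph the spectrum is symmetric, so $\|S\|_2\le2\sqrt{d-1}$. The equation of node $v$ is
\[
\lambda f_v=\sum_{w\sim v}S_{vw}f_w ,
\]
and the interface of $uv$ is $\{u,v\}$.

In case (N), take $\Delta=2d$, and let the coordinates be the $n=dN$ edges. Orient the edges along Euler tours, so that each node has $d$ incoming and $d$ outgoing edges. Let $O$ be a Hadamard matrix of order $d$, divided by $\sqrt d$. For each node, place a copy of $O$ in $U$, with rows indexed by the incoming edges and columns by the outgoing edges. Then $U$ is orthogonal. The $d$ equations of a node are
\[
f_{\rm in}=\gamma Of_{\rm out},
\]
and the interface of an edge is that edge.

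Let $X=[-1,1]$ in cases (S) and (N), and $X=\{-1,0,1\}$ in case (F). A \emph{local solution} at $v$ is a vector in $X^{C_v}$ that satisfies the equations of $v$.

\subsection{Safe Values}

Write $u\to v$ for the edge $uv$ traversed from $u$ to $v$, regardless of the orientation used in case (N). For each such traversal, we declare some values of the interface \emph{safe}. In cases (F) and (N), every value with entries in $X$ is safe. In case (S), start the recurrence \eqref{eq:rec} from $(a_0,a_1)=(S_{uv}f_u,f_v)$. The value $(f_u,f_v)$ is safe on $u\to v$ if $|a_j|\le1$ for all $j\ge0$.

\begin{lemma}\label{lem:local}
There are integers $h\ge3$ and $R\ge0$, independent of the base graph, with the following properties.
\begin{itemize}
\item[(L0)] Zero is safe. In cases (S) and (N), all sufficiently small values are safe.
\item[(L1)] Let $v_0,\dots,v_{h+1}$ be a path, with a safe value given on $v_0\to v_1$. There are local solutions $g^1,\dots,g^h$ at $v_1,\dots,v_h$ such that $g^1$ extends the given value, consecutive solutions agree on their interface, and $g^h$ is zero on the interface of $v_hv_{h+1}$. Each $g^j$ is safe on $v_j\to w$ for every neighbor $w\ne v_{j-1}$.
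\item[(L2)] If $f\in X^n$ satisfies the equations of all nodes within distance $R$ of $u$, then $f$ is safe on $u\to v$ for every neighbor $v$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Case (S).} The polynomial $(d-1)\mu^2-\lambda\mu+1$ has two distinct positive roots. Their product is less than one, and the polynomial takes the value $d-\lambda>0$ at $\mu=1$. So both roots lie in $(0,1)$. There are therefore $L\ge1$ and $\mu<1$ such that every solution of \eqref{eq:rec} obeys
\begin{equation}\label{eq:decay}
|a_j|\le L\mu^j\max(|a_0|,|a_1|).
\end{equation}
This proves (L0).

For (L1), give each neighbor $w\ne v_0$ of $v_1$ the value $S_{v_1w}a_2$. The equation of $v_1$ then holds. The sequence belonging to $v_1\to w$ is $\pm(a_1,a_2,\dots)$, so the value there is safe. Repeat this at $v_2,\dots,v_{h-2}$. The two entries on the interface of $v_{h-2}v_{h-1}$ now have modulus at most $L\mu^{h-2}$. At each of $v_{h-1}$ and $v_h$, give the next node of the path the value zero, and satisfy the equation using one neighbor other than the previous and next nodes. Such a neighbor exists because $d\ge3$. Give any remaining neighbors the value zero. All entries of these last two local solutions have modulus at most $(d+1)L\mu^{h-2}$. For large $h$, they lie in $X$ and are safe by (L0). The interface of $v_hv_{h+1}$ carries zero.

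For (L2), choose $R$ with $L\mu^R\le1$. For $j\ge1$, average the quantity
\[
S_{w_1w_2}\cdots S_{w_{j-1}w_j}f_{w_j}
\]
over the non-backtracking walks $w_0,w_1,\dots,w_j$ with $w_0=u$ and $w_1=v$. The equations at the endpoints $w_j$ show that these averages, preceded by $S_{uv}f_u$, satisfy \eqref{eq:rec} for $1\le j\le R$. They therefore equal $a_j$ for $j\le R+1$, and so $|a_j|\le1$ in this range. For larger $j$, use \eqref{eq:decay}.

\emph{Case (F).} Only (L1) needs proof, and we take $h=3$. After absorbing the signs, the equation at a node reads $(d-2)a_1=a_0+a_2+\sigma$. Here $a_0,a_1,a_2$ are the previous, current and next values on the path, and $\sigma$ is the sum over the other $d-2$ neighbors. We can make $\sigma$ any integer of modulus at most $d-2$. Continue the given pair along the path as $a_0,a_1,a_1,0,0$. The three values of $\sigma$ that this requires are $(d-3)a_1-a_0$, $(d-3)a_1$ and $-a_1$, and all are available.

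\emph{Case (N).} Again only (L1) needs proof. Suppose that one edge at a node has the value $a$. If it is incoming, set the other incoming edges to zero; the outgoing edges then have modulus $|a|/(\gamma\sqrt d)$. If it is outgoing, set the other outgoing edges to zero; the incoming edges then have modulus $\gamma|a|/\sqrt d$. In either case the new values have modulus at most $\mu|a|$, where $\mu=1/(\gamma\sqrt d)<1$. Use this rule at $v_1,\dots,v_{h-1}$.

At $v_h$ we must prescribe a value of modulus at most $\mu^{h-1}$ on one edge, and zero on another. As linear forms in $f_{\rm out}$, the $2d$ edge values are the standard basis vectors and the rows of $\gamma O$. No two of these are proportional, since $d\ge2$. So the prescription can be met with all entries of modulus at most $L'\mu^{h-1}$, where $L'$ depends only on $O$ and $\gamma$. This is at most one for large $h$.
\end{proof}

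\subsection{The Base Graph and Its Closed Sets}\label{sec:closed}

Put $\eta=1/(6h)$. For disjoint node sets $Y$ and $Z$, let $e(Y)$ count the edges inside $Y$, and let $e(Y,Z)$ count the edges between them. We choose a base graph of girth greater than $4/\eta$ such that
\begin{equation}\label{eq:sparse}
e(Y)\le(1+\eta/2)|Y|\qquad\text{whenever }|Y|\le\beta N,
\end{equation}
where $\beta>0$ depends only on $\Delta$ and $\eta$.

Such graphs exist for all large even $N$, by a standard argument. In the bipartite configuration model of fixed degree, the probability of having no multiple edge and no cycle up to a fixed length is bounded away from zero \cite{Wormald,MWW}. A given set of $y\le N/4$ nodes spans at least $q$ edges with probability at most $\binom{\Delta y}{q}(2y/N)^q$. There are at most $(eN/y)^y$ such sets. Hence \eqref{eq:sparse} fails with probability at most
\[
\sum_{1\le y\le\beta N}\Big(e\,2^{\Delta+1}(2y/N)^{\eta/2}\Big)^y .
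\]
For small $\beta$, the $y$-th term is at most $2^{-y}$, and it tends to zero for each fixed $y$. So the sum is $o(1)$.

Call a node set $Z$ \emph{closed} if
\begin{equation}\label{eq:closed}
e(Y)+e(Y,Z)\le(1+\eta)|Y|
\end{equation}
for every $Y$ disjoint from $Z$ with $|Y|\le\beta N/2$.

\begin{lemma}\label{lem:closure}
Every node set $Z_0$ with $|Z_0|\le\eta\beta N/8$ lies in a closed set of size at most $4|Z_0|/\eta$. For large $N$, every single node forms a closed set.
\end{lemma}

\begin{proof}
Start from $Z=Z_0$, and repeatedly add a set $Y$ that violates \eqref{eq:closed}. Suppose that $|Z|\le\beta N/2$ before an addition, so that \eqref{eq:sparse} applies after it. If $y$ nodes have now been added in total, then
\[
(1+\eta)y\le e(Z)\le(1+\eta/2)(y+|Z_0|).
\]
Hence $|Z|\le(2/\eta+2)|Z_0|\le4|Z_0|/\eta\le\beta N/2$. This bound therefore persists, and the process stops at a closed set.

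Now let $Z=\{v\}$. If $|Y|<3/\eta$, then $Y\cup\{v\}$ induces a forest, which has at most $|Y|$ edges. Otherwise, \eqref{eq:sparse} bounds its number of edges by $(1+\eta/2)(|Y|+1)\le(1+\eta)|Y|$.
\end{proof}

\subsection{Extending Local Solutions}

A \emph{configuration} on a node set $Z$ consists of a local solution at each node of $Z$, such that adjacent nodes agree on their interface. It is \emph{safe} if it is safe on $u\to v$ for every edge with $u\in Z$ and $v\notin Z$.

\begin{lemma}\label{lem:extend}
Let $Z$ be closed, and let $Y$ be disjoint from $Z$ with $|Y|\le\beta N/2$. Every safe configuration on $Z$ extends to a safe configuration on $Z\cup Y$.
\end{lemma}

\begin{proof}
We use induction on $|Y|$, and assume that $Y\ne\emptyset$. Count degrees in the subgraph induced by $Z\cup Y$. We claim that $Y$ contains either a node of degree at most one, or a path of $2h$ nodes of degree two.

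Suppose that it contains neither. Let $Y_2$ be its nodes of degree two, and put $Y_3=Y\setminus Y_2$. The girth exceeds $2h$, so $Y_2$ induces disjoint paths, each with at most $2h-1$ nodes. Take the edges counted by $e(Y)+e(Y,Z)$ and suppress the nodes of $Y_2$. This leaves a multigraph on $Y_3\cup Z$ with $q=e(Y)+e(Y,Z)-|Y_2|\ge1$ edges. The nodes of $Y_3$ have degree at least three, so $|Y_3|\le2q/3$. By \eqref{eq:closed},
\[
q/3\le q-|Y_3|=e(Y)+e(Y,Z)-|Y|\le\eta|Y|.
\]
On the other hand, $|Y|\le(2h-1)q+2q/3<2hq$. Together these give $1<6h\eta$, contrary to the choice of $\eta$. This proves the claim.

Suppose first that $v\in Y$ has degree at most one. Extend the configuration to $(Z\cup Y)\setminus\{v\}$ by induction. If $v$ has degree zero, give it the zero solution. Otherwise it has one neighbor $u$ in this set, and the value on $u\to v$ is safe. Apply (L1) to any path that begins with $u,v$; one exists by the girth bound. Give $v$ the solution $g^1$. In both cases the edges from $v$ to nodes outside $Z\cup Y$ carry safe values.

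Suppose instead that $v_1,\dots,v_{2h}$ is a path of degree-two nodes in $Y$. Let $v_0$ and $v_{2h+1}$ be the other neighbors of its ends in $Z\cup Y$. By the girth bound, neither lies on the path. Extend the configuration by induction to $Z\cup Y$ without the path. The values on $v_0\to v_1$ and $v_{2h+1}\to v_{2h}$ are safe, so we can apply (L1) from each end. The two halves agree, because both are zero on the interface of $v_hv_{h+1}$. All other edges at the path lead outside $Z\cup Y$, and they carry safe values by (L1).
\end{proof}

\subsection{The Pseudo-Kernel}

Put $K=\beta N/(4\Delta+4)$. Call $g\in X^W$ \emph{plausible} if, for every set $Q$ of at most $K$ nodes, some $f\in X^n$ with $f_W=g$ satisfies the equations of $Q$.

\begin{lemma}\label{lem:plausible}
Let $Z$ be closed with $|Z|\le K$. Suppose that $f\in X^n$ satisfies the equations of $Z$ and is safe on every edge traversed out of $Z$. Then $f_W$ is plausible for every $W\subseteq C(Z)$.
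\end{lemma}

\begin{proof}
Given $Q$, let $Z'$ consist of $Z\cup Q$ and all its neighbors. Then $|Z'|\le2K(\Delta+1)=\beta N/2$. The vector $f$ defines a safe configuration on $Z$, and Lemma~\ref{lem:extend} extends it to a configuration $(g^v)$ on $Z'$.

In cases (S) and (F), put $f'_v=g^v_v$ for $v\in Z'$. In case (N), give each edge that meets $Z'$ the value assigned to it by the configuration. Set all other coordinates of $f'$ to zero. Agreement on interfaces shows that $f'$ restricts to $g^v$ on $C_v$ for each $v\in Z\cup Q$. Thus $f'\in X^n$ agrees with $f$ on $C(Z)$ and satisfies the equations of $Q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Since $n$ is $N$ or $dN$, we can choose $\delta>0$ so that $k=\lfloor\delta n\rfloor$ satisfies
\begin{equation}\label{eq:k}
(\Delta+1)^R\cdot4k/\eta\le K .
\end{equation}
In particular, Lemma~\ref{lem:closure} applies to every set of at most $k$ nodes, and gives a closed set of size at most $K$. For $|W|\le k$, let $\cP(W)$ be the set of plausible vectors in $X^W$. It contains zero. Property (K1) follows by taking $Q$ to be the node to which the equation belongs.

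Restrictions of plausible vectors are plausible, which is one half of (K2). For the other half, let $g\in\cP(W)$ and $W\subseteq W'$, with $|W'|\le k$. Choose a set $Z_0$ of at most $k$ nodes with $W'\subseteq C(Z_0)$, and let $Z\supseteq Z_0$ be the closed set given by Lemma~\ref{lem:closure}. Let $Q$ consist of the nodes within distance $R$ of $Z$. By \eqref{eq:k}, $|Q|\le K$. Hence $g$ extends to some $f\in X^n$ that satisfies the equations of $Q$. By (L2), $f$ is safe on every edge traversed out of $Z$. Lemma~\ref{lem:plausible} now shows that $f_{W'}$ is a plausible extension of $g$. So $\cP$ is a pseudo-kernel.

To prove (i), choose a set $Z_0$ of exactly $2|T|+1\le k$ nodes with $T\subseteq C(Z_0)$, and let $Z\supseteq Z_0$ be given by Lemma~\ref{lem:closure}. We compare $|C(Z)|$ with the number of equations of $Z$. In case (S), \eqref{eq:closed} shows that no node outside $Z$ has two neighbors in $Z$. So, by \eqref{eq:sparse}, the excess of unknowns over equations is
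\[
|C(Z)|-|Z|=d|Z|-2e(Z)\ge(d-2-\eta)|Z|\ge|Z|/2 .
\]
In case (N), it is
\[
|C(Z)|-d|Z|=d|Z|-e(Z)\ge(d-1-\eta/2)|Z|\ge|Z|/2 .
\]
As $|Z|/2>|T|$, there is a nonzero $f$, supported in $C(Z)$, that vanishes on $T$ and satisfies the equations of $Z$. By (L0), we can scale it so that it lies in $X^n$ and is safe on every edge. Choose $u$ with $f_u\ne0$. Then $f_{T\cup\{u\}}$ is plausible by Lemma~\ref{lem:plausible}.

To prove (ii), put $f_i=1$, put $f_w=S_{iw}$ for $d-2$ neighbors $w$ of $i$, and let $f$ be zero elsewhere. This satisfies the equation of $i$. The set $\{i\}$ is closed, and in case (F) every value is safe. So $1\in\cP(\{i\})$ by Lemma~\ref{lem:plausible}.
\end{proof}

\section{Proof of Lemma \ref{lem:push}}\label{sec:pfpush}

\begin{proof}[Proof of Lemma \ref{lem:push}]
By the Perron--Frobenius theorem, there is $\phi\ge0$ with $|G|\phi\ge\phi$ and $\|\phi\|_\infty=1$. Choose $i$ with $\phi_i=1$.

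Repeat the following forever. Start one task at every coordinate. Then execute the oldest pending addition to the residual, if there is one. If this is the $q$-th such addition and it is directed to $r_v$, first start further tasks at $v$ until $|r_v|\le2^{-q-2}$. Finitely many tasks suffice, since $|G_{vv}|<1$. Every coordinate receives infinitely many tasks, and every addition to the residual is eventually executed.

Let $p_v$ be the sum of the moduli of the pending additions to $r_v$, and put
\[
\Psi=\sum_v\phi_v\big(|r_v|+p_v\big).
\]
Initially $\Psi=1$. A task that reads $a$ at $u$ changes $\Psi$ by $|a|\big((|G|\phi)_u-\phi_u\big)\ge0$. The $q$-th addition lowers $\Psi$ by at most $2|r_v|\le2^{-q-1}$. So $\Psi\ge1/2$ at all times.

Suppose that the values read by the tasks were absolutely summable. Then the additions would be absolutely summable too, so each $p_v$ would tend to zero. At any time, $|r_v|$ is at most the modulus of the next value read at $v$, plus the moduli of the additions that arrive before that read. So $r$ would also tend to zero, contradicting $\Psi\ge1/2$.

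Hence the values read at some coordinate $v$ are not absolutely summable. So far the schedule has not depended on $z$. If $z_v\ne0$, the additions to the estimate are not absolutely summable, so those of one sign have an infinite sum. Divide these into consecutive finite batches, each with sum of modulus at least one. Execute each batch without interruption once it is complete, and execute the other additions to the estimate immediately. This schedule is fair, and under it the estimate is not a Cauchy sequence.
\end{proof}

\end{document}
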